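# A regularity result for frequency-dependent linear matrix inequalities and a quadratically convergent algorithm for computing their peak value

Claude

*Autonomous unpublished manuscript*

**Abstract:** At each frequency, the standard upper bound on the structured singular value is given by a generalized eigenvalue minimization problem. Unlike the largest singular value, it need not have a second derivative at its peak, and the midpoint iteration used for the $\mathbf L_\infty$-norm can then converge only linearly. We prove a substitute regularity result for all such problems with data polynomial in the frequency. Wherever the optimal value is finite, it is determined by a system of equations of polynomial size whose Jacobian, with respect to all unknowns except the frequency, has full column rank. This yields an algorithm that converges quadratically to the global peak over a compact interval whenever that peak is finite. An iteration costs polynomially many arithmetic operations, including all work on the matrix inequalities. No nondegeneracy, attainment or continuity is assumed. The result is asymptotic and holds in exact arithmetic: the initial phase is finite, but we do not bound its length.

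**Keywords:** Linear matrix inequality; generalized eigenvalue minimization; structured singular value; regularity; staircase form; quadratic convergence.

## 1. Introduction

Let $A_a(\omega)$ and $B_a(\omega)$, $a=1,\dots,m$, be real symmetric $n\times n$ matrix polynomials of degree at most $d$. For $x\in\mathbf R^m$ put

$$F(\omega,\gamma;x)=\gamma B(\omega;x)-A(\omega;x),\qquad A=\sum_a x_aA_a,\quad B=\sum_a x_aB_a. \tag{1}$$

We assume throughout that for $\omega\in[-1,1]$ and all $\gamma$, $x$,

$$F(\omega,\gamma;x)\succ0\ \Longrightarrow\ B(\omega;x)\succeq0. \tag{2}$$

This holds automatically for generalized eigenvalue minimization problems [4], in which positivity of the matrix multiplying $\gamma$ is one of the constraints. We study the optimal value and its peak,

$$\varphi(\omega)=\inf\{\gamma\mid F(\omega,\gamma;x)\succ0\text{ for some }x\},\qquad \gamma^*=\sup_{|\omega|\le1}\varphi(\omega). \tag{3}$$

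By (2), the inequality $F\succ0$ is feasible exactly when $\gamma>\varphi(\omega)$. Thus $\varphi$ is upper semicontinuous and the supremum is attained.

The main example comes from a square, proper transfer matrix $H$ without imaginary poles. Evaluate $H$ at $\mathrm j\omega$ and take

$$F=\operatorname{diag}\big(\gamma X-H^*XH-\mathrm j(YH-H^*Y),\ \gamma X,\ X\big), \tag{4}$$

where the Hermitian scalings $X$, $Y$ range over given subspaces. To reach the form (1), substitute $2\omega/(1-\omega^2)$ for $\omega$, clear a positive scalar denominator, and separate real and imaginary parts.

If $X$ is scalar and $Y=0$, then $\gamma^*=\|H\|_\infty^2$. With structured scalings, $\sqrt\varphi$ is the standard upper bound on the complex or mixed structured singular value $\mu$ [6,7]. The infimum in (3) need not be approached by any convergent sequence of normalized scalings with a positive definite limit $X$. The function $\varphi$ can also be discontinuous: for one real uncertain parameter it equals $|H|^2$ where $H$ is real, and zero elsewhere.

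The $\mathbf L_\infty$-norm is computed by the level set and midpoint iteration of [3,5]. Boyd and Balakrishnan [3] proved that it converges quadratically for *every* system, by showing that the largest singular value is twice continuously differentiable near a maximizer; see also [17]. Lawrence, Tits and Van Dooren [12] gave a level set method for the scaled norm and reported quadratic convergence in experiments. Their method solves a matrix inequality problem at each trial frequency.

Fast convergence is delicate even at one frequency. Classical results assume strict complementarity or nondegeneracy [14,16,20]. For semidefinite programs without strict complementarity, [18] obtains superlinear convergence from higher-order steps that account for the ramification of the central path [1]. General methods for degenerate problems have costs that grow with the multiplicity of the solution [13] or with the order of growth of the objective [9]. For (3) that order can be exponential in $n$, as example (7) shows.

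We prove that unconditional quadratic convergence is possible for the whole class (3). Our model is exact real arithmetic with comparisons and square roots.

**Theorem 1.1.** *Suppose that (2) holds and $\gamma^*$ is finite. After finitely many operations, the algorithm of Section 3 enters a loop that it never leaves. The $i$-th pass through this loop costs*

$$O\big((n+m)^8\log(d+2)+(n+m)^3d\big) \tag{5}$$

*operations, with an absolute implied constant, and produces $\gamma_i$ with $|\gamma_i-\gamma^*|\le4\cdot2^{-2^i}$.*

Accuracy $\varepsilon$ therefore costs $T_0+\operatorname{poly}(n,m,d)\log\log(1/\varepsilon)$ operations, where $T_0$ depends on the data but not on $\varepsilon$. We give no bound on $T_0$. The essential point is that (5) does not depend on how degenerate the peak is.

The proof rests on a staircase form for (1), related to the forms used for matrix pencils [22] and in facial reduction [15]. Staircase equations are used to compute multiple eigenvalues in [23]. Equations with an isolated, possibly singular, solution are constructed for degenerate semidefinite programs in [11]. The idea of studying a flag through its limit under a one-parameter group is borrowed from invariant theory [10].

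## 2. Regularity of the optimal value as a function of frequency

We first determine how much of the smoothness result of [3] survives for $\mu$.

**Proposition 2.1.** *For a purely complex block structure, $\mu(H(\mathrm j\omega))$ has a Lipschitz first derivative near each local maximizer. It need not have a second derivative there, even for three scalar blocks, and the midpoint iteration can converge only linearly.*

**Proof.** Let $\omega_0$ be a local maximizer with value $\mu_0$. We may assume $\mu_0>0$. By [6], $\mu(H)$ is the largest spectral radius of $QH$ over structured unitary $Q$. Choose $Q$ and an eigenvalue $\lambda$ of $QH(\mathrm j\omega_0)$ with $|\lambda|=\mu_0$.

The mean of the eigenvalues of $QH(\mathrm j\omega)$ that tend to $\lambda$ is analytic in $\omega$. Its modulus is an analytic minorant of $\mu$ that touches $\mu$ at $\omega_0$. Hence $0\le\mu_0-\mu\le C(\omega-\omega_0)^2$. Since $\mu$ is semialgebraic, $\mu_0-\mu$ has a Puiseux expansion on each side of $\omega_0$, with all exponents at least two. This proves the first claim.

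For the second, let

$$K(t)=\begin{bmatrix}3/8&3/8&3/8\\1&0&-t\\1&0&0\end{bmatrix}.$$

Then $\det(I-\operatorname{diag}(\delta_i)K)=1-\frac38\delta_1(1+\delta_2+\delta_3-t\delta_2\delta_3)$. Over $|\delta_i|\le R$, the largest modulus of the last bracket is

$$\max_{|c|\le1}\ \sqrt{1+R^2+2Rc}+R\sqrt{1+t^2R^2-2tRc}.$$

Maximizing this concave function shows that, near $t=1/3$, the number $R=1/\mu(K(t))$ satisfies

$$R^2\Big[(1+2R-tR^2)^2+t^{-1}\big(tR(2+R)-1\big)_+^2\Big]=64/9 .$$

Consequently

$$\mu(K(t))=\mu_1(t)+\tfrac{25}{16}(t-\tfrac13)_+^2+O(|t-\tfrac13|^3),$$

where $\mu_1$ is analytic, $\mu_1(1/3)=1$ and $\mu_1'(1/3)=-1/4$. Now take

$$H(s)=\frac{\beta s}{s^2+\beta s+1}\cdot\frac1{s+\sqrt{11}}\;K\Big(\frac{2}{3(1-s^2)}\Big). \tag{6}$$

The second factor makes $\omega=1$ stationary. For small $\beta>0$, the first makes $\pm1$ the only global maximizers. On the two sides of $1$ we have $\mu=\mu_0-a_\pm(\omega-1)^2+O(|\omega-1|^3)$, with $0<a_-<a_+$.

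Moving to the midpoint of the level interval therefore multiplies the error by a factor tending to $\frac14(1-\sqrt{a_-/a_+})^2>0$. □

For three scalar blocks $\mu$ equals its upper bound [6], so (6) is an instance of (4). Peaks can also be very flat. Minimizing over $x_k,x_{k-1},\dots$ in turn gives

$$\inf\Big\{\sum_{i=1}^k\frac{x_i^2}{4x_{i-1}}-\omega x_k\ \Big|\ x_0=1,\ x_1,\dots,x_{k-1}>0\Big\}=-\omega^{2^k}. \tag{7}$$

Using $2\times2$ blocks and homogenizing, this becomes a problem (3) with $n,m=O(k)$ and $d=1$.

We therefore look for regularity in equations that determine $\varphi$. For now we fix $\omega$ and omit it.

For invertible $U\in\mathbf R^{n\times n}$, $V\in\mathbf R^{m\times m}$ and a number $\gamma$, write

$$U^{\mathrm T}F(\gamma+\varepsilon;Vy)\,U=F^0(y)+\varepsilon F^1(y).$$

Let $F^l_{ika}$ be the coefficient of $y_a$ in entry $(i,k)$ of $F^l$. Given nonnegative *weights* $w\in\mathbf R^n$ and $v\in\mathbf R^m$, with $w\ne0$, define the *excess* of this coefficient as

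$$e=w_i+w_k-v_a-l.$$

Let $\bar F^l$ be the part of $F^l$ of excess zero, and put $\bar F=\bar F^0+\bar F^1$. Let $y_{[0]}$ collect the coordinates $y_a$ with $v_a=0$. We call $(U,V,\gamma)$ a *staircase form* with weights $(w,v)$ if:

- **(S1)** every coefficient of positive excess is zero;
- **(S2)** $\bar F(y)\succ0$ for some $y$;
- **(S3)** $\bar F(y)\succeq0$ and $y_{[0]}=0$ together imply $y=0$.

Condition (S2) is open, and so is (S3), by compactness of the unit sphere.

To regard (S1) as a system of equations, we replace $U,V$ by $U(I+N),V(I+M)$, where

$$N_{ki}=0\ \text{ unless }w_i>w_k,\qquad M_{ba}=0\ \text{ unless }v_b>v_a. \tag{8}$$

The unknown $z=(N,M,\gamma)$ has $\nu\le n^2+m^2$ coordinates. Let $G(z)$ be the vector of coefficients of positive excess.

**Theorem 2.2.** *Assume (2) at the fixed frequency.*

*(a) If $(U,V,\gamma)$ is a staircase form, then $\varphi=\gamma$.*

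*(b) If $\varphi$ is finite, there is a staircase form with $U$ and $V$ orthogonal.*

*(c) For every staircase form, the Jacobian $\partial_zG(0,0,\gamma)$ has full column rank.*

We write $\varepsilon^w=\operatorname{diag}(\varepsilon^{w_i})$, and use $\asymp$ for two-sided bounds with positive constant factors. Recall that a positive semialgebraic function is asymptotic to a constant times a power of $\varepsilon$ as $\varepsilon\downarrow0$, and that a bounded one has a limit [2].

**Lemma 2.3.** *Let $P(\varepsilon)\succ0$, $0<\varepsilon\le1$, be semialgebraic, with $P(\varepsilon')\preceq CP(\varepsilon)$ whenever $\varepsilon'\le\varepsilon$. Then there are a constant orthogonal matrix $U$ and weights $0\le w_1\le\dots\le w_n$ such that*

$$R(\varepsilon)=\varepsilon^{-w}U^{\mathrm T}P(\varepsilon)U\varepsilon^{-w}$$

*has a positive definite limit $R$.*

**Proof.** For $u\ne0$ define $\operatorname{wt}(u)\ge0$ by $u^{\mathrm T}P(\varepsilon)u\asymp\varepsilon^{2\operatorname{wt}(u)}$. By the triangle inequality, the sets $\{\operatorname{wt}\ge t\}\cup\{0\}$ are nested subspaces. Let the columns of $U$ be an orthonormal basis adapted to them, with weights $w_i$.

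The diagonal of $R(\varepsilon)$ is bounded, so $R(\varepsilon)$ has a limit $R\succeq0$. A nonzero combination of columns of one weight has that same weight. Hence the diagonal blocks of $R$ belonging to equal weights are positive definite.

For $0<s\le1$, the inequality $P(s\varepsilon)\preceq CP(\varepsilon)$ gives $s^wRs^w\preceq CR$. If $Ru=0$, then $Rs^wu=0$ for all such $s$. So $R$ annihilates the component of $u$ of each weight, and $u=0$. □

**Proof of Theorem 2.2.** Put

$$F_\varepsilon(y)=\varepsilon^{-w}(F^0+\varepsilon F^1)(\varepsilon^vy)\,\varepsilon^{-w}.$$

A coefficient of excess $e$ appears here multiplied by $\varepsilon^{-e}$. The terms $l=0$ and $l=1$ carry different powers and cannot cancel. Thus (S1) holds if and only if $F_\varepsilon$ is bounded as $\varepsilon\downarrow0$, and in that case $F_\varepsilon\to\bar F$.

(a) By (S2), the level $\gamma+\varepsilon$ is feasible for small $\varepsilon>0$. It remains to show that $\gamma$ is infeasible.

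Let $\bar w=\max_i w_i>0$ and $T=\{i\mid w_i=\bar w\}$. No $v_a$ exceeds $2\bar w$, since otherwise $\bar F$ would vanish on the $a$-th unit vector, contrary to (S3).

Suppose $F^0(y)\succ0$. Let $y'$ keep the coordinates of $y$ with $v_a=2\bar w$ and be zero elsewhere. By (S1), $\bar F(y')$ equals $F^0(y)$ on the block $T\times T$, and it is zero outside that block. So $\bar F(y')$ is nonzero and positive semidefinite, while $y'_{[0]}=0$. This contradicts (S3).

The same argument applies with $\bar F^0$ in place of $F^0$, so

$$\bar F^0(y)\succ0\ \text{ has no solution.} \tag{9}$$

(b) Take $\gamma=\varphi$. Let $x(\varepsilon)$ be the unique minimizer, over $F(\gamma+\varepsilon;x)\succ0$, of

$$\tfrac12\|x\|^2-\log\det F(\gamma+\varepsilon;x). \tag{10}$$

Put $P=P(\varepsilon)=F(\gamma+\varepsilon;x(\varepsilon))$. The optimality condition is

$$\operatorname{tr}\big(P^{-1}F(\gamma+\varepsilon;x)\big)=x(\varepsilon)^{\mathrm T}x\quad\text{for all }x. \tag{11}$$

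Thus $x(\varepsilon)$ is semialgebraic and $\|x(\varepsilon)\|^2=n$. The Hessian of (10) at the minimizer defines the norm

$$|x|_\varepsilon^2=\|x\|^2+\|P^{-1/2}F(\gamma+\varepsilon;x)P^{-1/2}\|_F^2=x^{\mathrm T}E(\varepsilon)^{-1}x.$$

If $F(\gamma+\varepsilon;x)\succeq0$, then (11) gives

$$F(\gamma+\varepsilon;x)\preceq\sqrt n\,\|x\|P,\qquad |x|_\varepsilon\le\sqrt{n+1}\,\|x\|. \tag{12}$$

Let $\varepsilon'\le\varepsilon$. By (2) and (12),

$$P(\varepsilon')\preceq F(\gamma+\varepsilon;x(\varepsilon'))\preceq nP(\varepsilon).$$

If $|x|_{\varepsilon'}<1$, both points $x(\varepsilon')\pm x$ are feasible at level $\gamma+\varepsilon'$, and hence at level $\gamma+\varepsilon$. Then (12) gives $|x|_\varepsilon\le\sqrt{n+1}(\sqrt n+1)$. Therefore $E(\varepsilon')\preceq CE(\varepsilon)$.

Lemma 2.3, applied to $P$ and to $E$, provides $(U,w)$ and $(V,v)$ with

$$U^{\mathrm T}P(\varepsilon)U\asymp\varepsilon^{2w},\qquad V^{\mathrm T}E(\varepsilon)V\asymp\varepsilon^{2v}. \tag{13}$$

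Here $w\ne0$, since otherwise $\lim x(\varepsilon)$ would be feasible at level $\varphi$. Substituting $x=V\varepsilon^vy$ in the Hessian norm gives

$$\|\varepsilon^vy\|^2+\|F_\varepsilon(y)\|_F^2\asymp\|y\|^2. \tag{14}$$

The upper bound in (14) proves (S1).

Since $|x(\varepsilon)|_\varepsilon^2=2n$, the vector $\varepsilon^{-v}V^{\mathrm T}x(\varepsilon)$ is bounded and has a limit $\bar y$. We have $\bar F(\bar y)=R\succ0$, which proves (S2).

In the limit, (11) reads $\operatorname{tr}(R^{-1}\bar F(y))=\bar y_{[0]}^{\mathrm T}y_{[0]}$. So $\bar F(y)\succeq0$ and $y_{[0]}=0$ force $\bar F(y)=0$. The lower bound in (14) then gives $y=0$, which proves (S3).

(c) For a linear matrix function $\Phi$ write

$$(\mathcal L\Phi)(y)=N^{\mathrm T}\Phi(y)+\Phi(y)N+\Phi(My).$$

The derivative of $(F^0,F^1)$ in the direction $(N,M,\dot\gamma)$ is $(\mathcal LF^0+\dot\gamma F^1,\ \mathcal LF^1)$. In this formula $N_{ki}$ raises the excess by $w_i-w_k$, $M_{ba}$ raises it by $v_b-v_a$, and $\dot\gamma$ raises it by one. Call these positive numbers the degrees of the coordinates.

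Suppose a nonzero direction lies in the kernel of $\partial_zG$. Let $e_0>0$ be the largest degree of a nonzero coordinate. By (S1), the part of the derivative of excess $e_0$ comes only from coordinates of degree $e_0$ acting on $(\bar F^0,\bar F^1)$. After discarding the other coordinates, we have a nonzero direction with

$$\mathcal L\bar F^0+\dot\gamma\bar F^1=0,\qquad\mathcal L\bar F^1=0.$$

Differentiation in $t$ now shows that, for all real $t$,

$$\exp(tN)^{\mathrm T}\big[\bar F^0+(1+t\dot\gamma)\bar F^1\big]\big(\exp(tM)y\big)\exp(tN)=\bar F(y). \tag{15}$$

Take any $y$ with $\bar F(y)\succ0$. If $\dot\gamma\ne0$, the choice $t=-1/\dot\gamma$ contradicts (9). Hence $\dot\gamma=0$.

By (15), the curve $\exp(tM)y$ stays in the cone $\{\bar F\succeq0\}$. Its coordinates of weight zero are constant, by (8). On that cone (S3) gives $\|y\|\le C\|y_{[0]}\|$, so the curve is bounded. Since $M$ is nilpotent, the curve is polynomial, and therefore constant. Thus $My=0$ on an open set, and $M=0$.

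Finally, $N^{\mathrm T}\bar F(y)+\bar F(y)N=0$. The nilpotent matrix $N$ is therefore similar to a skew-symmetric matrix, so $N=0$. This is a contradiction. □

We now restore the frequency. Take a staircase form at $\omega_0$ and keep its bases and weights fixed. Then $G(z,\omega)$ is a polynomial map of degree at most $d+4$, with at most $2mn^2$ components.

Put $z_0=(0,0,\varphi(\omega_0))$ and $\Lambda=\partial_zG(z_0,\omega_0)^{\mathrm T}$. By Theorem 2.2(c), the square system $\Lambda G=0$ has a locally unique analytic solution $z(\omega)$ through $z_0$. Let $\psi(\omega)$ be its $\gamma$-coordinate, and let $h(\omega)=G(z(\omega),\omega)$.

**Theorem 2.4.** *Suppose that (2) holds near $\omega_0$ and $\varphi(\omega_0)$ is finite. Then either $\omega_0$ is an isolated zero of $h$, or $h=0$ and $\varphi=\psi$ near $\omega_0$. If $\omega_0$ is a local maximizer, exactly one of the following holds near $\omega_0$:*

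1. *$\|h\|^2$ has an isolated zero at $\omega_0$;*
2. *$h\equiv0$, and $\psi'$ has an isolated zero at $\omega_0$;*
3. *$h\equiv0$, and $\varphi=\psi$ is constant.*

*In cases 1 and 2 the order of the zero is at most $\bar\kappa=2\nu(d+4)^{\nu+1}$.*

**Proof.** The function $h$ is analytic and vanishes at $\omega_0$. If it vanishes identically, then $z(\omega)$ satisfies (S1). It also satisfies the open conditions (S2) and (S3), so $\varphi=\psi$ by Theorem 2.2(a). At a local maximizer this gives $\psi'(\omega_0)=0$, and the three cases follow.

To bound the order, append one equation to $\Lambda G=0$. In case 1 use the sum of the squares of the components of $G$. In case 2 use the numerator in Cramer's formula for $\psi'$. Either has degree at most $2\nu(d+4)$.

Then $(z_0,\omega_0)$ is an isolated complex solution of $\nu+1$ equations in $\nu+1$ unknowns. Its multiplicity is the order in question. By Bézout's inequality [8, §12.3], this is at most the product of the degrees. □

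Thus, even at a discontinuous peak, all the degeneracy is confined to one analytic equation in the single variable $\omega$.

## 3. A quadratically convergent algorithm for computing $\gamma^*$

We first substitute $(3\omega-\omega^3)/2$ for $\omega$, which triples $d$. This polynomial maps both $[-1,1]$ and $[-2,2]$ onto $[-1,1]$. So (2) now holds on $[-2,2]$, and every maximizer in $[-1,1]$ is a two-sided local maximizer.

The algorithm has three parts. A *sweep* locates the peak roughly, a *start* estimates the staircase equations, and a *step* refines their solution.

**The sweep.** Define the feasibility margin

$$g(\omega,\gamma)=\max_{\|x\|\le1}\lambda_{\min}F(\omega,\gamma;x).$$

Sweep number $r$ uses the tolerance $\delta=2^{-r}$. A *test* at $(\omega,\gamma)$ solves this convex problem to accuracy $\delta$, for instance by the ellipsoid method [19]. It either passes, returning $x$ with $\|x\|\le1$ and $F\succeq\delta I$, or fails, in which case $g<2\delta$.

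From the coefficients, compute $L\ge1$ such that $\|\partial_\omega F\|\le L(1+|\gamma|)$ for $|\omega|\le1$, $\|x\|\le1$. The sweep is:

> $\omega\leftarrow-1$; $\gamma\leftarrow-r$;
> repeat {
>   if the test at $(\omega,\gamma)$ passes, $\omega\leftarrow\omega+\delta/(2L(1+r))$;
>   otherwise $(\hat\omega_r,\hat\gamma_r)\leftarrow(\omega,\gamma)$ and $\gamma\leftarrow\gamma+\delta$
> } until { $\omega>1$ or $\gamma>r$ }

It is *successful* if it ends with $\omega>1$ and some test has failed. In that case it has found a feasible $x$ at $(\hat\omega_r,\hat\gamma_r+2^{-r})$.

**The start.** Its inputs are $(\hat\omega,\hat\gamma)$, an integer $p\ge2$, and a feasible $x$ at $(\hat\omega,\hat\gamma+\varepsilon)$, where $\varepsilon=2^{-p}$.

At this frequency and level, apply damped Newton steps to the self-concordant function (10) until the Newton decrement is at most $1/10$. This takes finitely many steps. The resulting matrix $\hat P=F$ and inverse Hessian $\hat E$ are within a factor two, in the semidefinite order, of their values at the minimizer [19, §4.1].

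Use finitely many Jacobi rotations to find orthogonal $\hat U,\hat V$ such that $\hat U^{\mathrm T}\hat P\hat U$ and $\hat V^{\mathrm T}\hat E\hat V$ are within a factor two of their diagonals. Order these diagonals as $\alpha_1\ge\dots\ge\alpha_n$ and $\beta_1\ge\dots\ge\beta_m$. Form $G$ from the bases $\hat U(I+N)$ and $\hat V(I+M)$ by these rules:

- $N_{ki}$ is an unknown if $\alpha_i/\alpha_k<1/p$, and is zero otherwise;
- $M_{ba}$ is an unknown if $\beta_b/\beta_a<1/p$, and is zero otherwise;
- $F^l_{ika}$ is a component of $G$ if $\alpha_i\alpha_k/(\beta_a\varepsilon^{2l})<1/p$.

Set $z=(0,0,\hat\gamma)$, $\omega=\hat\omega$ and $\rho=1/p$, and fix $\Lambda=\partial_zG(z,\hat\omega)^{\mathrm T}$.

**The step.** Define Newton's map, and differentiation along the level curves of $\Lambda G$, by

$$\mathcal N_\omega(z)=z-(\Lambda\partial_zG)^{-1}\Lambda G,\qquad \mathcal Df=\partial_\omega f-\partial_zf\,(\Lambda\partial_zG)^{-1}\Lambda\partial_\omega G.$$

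Let $q$ be the least integer with $2^{q-1}\ge\bar\kappa+2$. There are three modes, one for each case of Theorem 2.4. Mode 1 uses $f=\|G\|^2$, mode 2 uses $f=\mathcal D\gamma$, and mode 3 keeps $\omega$ fixed.

> in modes 1 and 2 {
>   for $t=2,3,4$ set $\omega_t=\omega+t\rho$ and $u_t=(f/\mathcal Df)\big(\mathcal N_{\omega_t}^{\,q}(z),\omega_t\big)$;
>   $\omega\leftarrow\pi(0)$, where $\pi$ has degree at most two and $\pi(u_t)=\omega_t$
> };
> $z\leftarrow\mathcal N_\omega^{\,q}(z)$; $\rho\leftarrow\rho^2$

Dividing a function by its derivative to remove a multiplicity goes back to Schröder [21]. The offsets $t\rho$ keep the evaluations away from the point where the quotient is $0/0$.

Each column of $\partial_zG$, except the one for $\gamma$, has $O((n+m)^2)$ nonzero entries. So one application of $\mathcal N_\omega$ costs $O((n+m)^6)$ operations. The same bound holds for evaluating $f$ and $\mathcal Df$ by implicit differentiation. The data and their first two derivatives are evaluated at four frequencies at most. Since $q=O((n+m)^2\log(d+2))$, a step has the cost (5).

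**The complete algorithm.** The sweeps $r=1,2,\dots$ form one computation, which is suspended and resumed.

> repeat {
>   run the sweeps until a new one, say number $r$, is successful;
>   for $p=2,\dots,r$ and each of the three modes {
>     start from $(\hat\omega_r,\hat\gamma_r)$ with parameter $p$;
>     repeat { make one step; give the sweeps as many operations as the step used } until { alarm }
>   }
> }

We call one run of the innermost loop a *trial*. Let a step with radius $\rho$ change $\gamma$ to $\gamma_{\rm new}$, and let $r'$ be the latest successful sweep. The alarm is raised if the step is undefined, or if either of the following fails:

$$|\gamma_{\rm new}-\gamma|\le2\rho,\qquad|\gamma_{\rm new}-\hat\gamma_{r'}|\le\rho^2+1/r'. \tag{16}$$

A variant with a guaranteed stopping criterion is given at the end of Section 5.

## 4. Proof of global convergence

In this section $\gamma^*$ is finite.

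**Theorem 4.1.** *For all large $r$, sweep $r$ is successful and*

$$\gamma^*-2^{-r}<\hat\gamma_r<\gamma^*+1/r. \tag{17}$$

*Every limit point of $\hat\omega_r$ is a global maximizer of $\varphi$.*

**Proof.** The margin $g$ is nonnegative, continuous and semialgebraic. By (2) it is nondecreasing in $\gamma$, and it is positive exactly when $\gamma>\varphi(\omega)$.

Hence $\min_{|\omega|\le1}g(\omega,\gamma^*+\varepsilon)$ is a positive semialgebraic function of $\varepsilon>0$. For small $\varepsilon$ it is at least some fixed power of $\varepsilon$. Its value at $1/r$ therefore exceeds $2^{1-r}$ for large $r$. Every test at a level $\gamma\ge\gamma^*+1/r$ then passes, so the sweep ends with $\omega>1$.

A vector returned by a test stays feasible across the following frequency increment, by the choice of $L$. It stays feasible at higher levels, by (2). So the final level exceeds $\gamma^*$. Since $-r\le\gamma^*$ for large $r$, some test has failed, and the final level is $\hat\gamma_r+2^{-r}$. This proves (17).

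Finally, $g(\hat\omega_r,\hat\gamma_r)<2^{1-r}$. At a limit point $\omega_0$ we get $g(\omega_0,\gamma^*)=0$, that is, $\varphi(\omega_0)\ge\gamma^*$. □

**Theorem 4.2.** *If a trial never raises the alarm, its iterates satisfy $|\gamma_i-\gamma^*|\le4\rho_i$, where $\rho_i=p^{-2^i}$.*

**Proof.** By the first inequality in (16), $\gamma_i$ converges, and its distance from the limit is at most $2\sum_{k\ge i}\rho_k\le4\rho_i$. The sweeps receive infinitely many operations, so $r'\to\infty$. The second inequality in (16), together with (17), identifies the limit as $\gamma^*$. □

## 5. Proof of quadratic convergence

It remains to show that some trial never raises the alarm. We measure distances between states by $\max\{\|z-z'\|,|\omega-\omega'|\}$.

Call a trial *attracted* to $(z^\circ,\omega^\circ)$ if two conditions hold:

- its initial state is within $1/p$ of this point;
- for every $0<\rho\le1/p$, the step with radius $\rho$ is defined on all states within $\rho$ of this point, and maps them to states within $\rho^2$.

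**Theorem 5.1.** *Let $\omega_0$ be a local maximizer with finite value $\gamma_0$, and let (2) hold near $\omega_0$. For every sufficiently large $p$ there is $\eta_p>0$ with the following property. If $|\hat\omega-\omega_0|+|\hat\gamma-\gamma_0|\le\eta_p$, then in one of the three modes the trial is attracted to a point $(z^\circ,\omega^\circ)$ whose $\gamma$-coordinate equals $\varphi(\omega^\circ)=\gamma_0$.*

**Proof.** Let $(U,V,\gamma_0)$, with weights $(w,v)$, be the staircase form at $\omega_0$ constructed in Theorem 2.2(b). Constants below may depend on the problem, but not on $p$ or $\rho$.

*The start selects the right equations.* Put $\varepsilon=2^{-p}$. By the implicit function theorem, the minimizer of (10) depends continuously on the frequency and the level. We can therefore choose $\eta_p\le2^{-p}$ so small that $\hat P$ and $\hat E$ are within a factor four of $P(\varepsilon)$ and $E(\varepsilon)$.

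By (13), $\alpha_i\asymp\varepsilon^{2w_i}$ and $\beta_a\asymp\varepsilon^{2v_a}$. Each ratio examined by the start is thus comparable to $\varepsilon^{2e}$, where $e$ is the corresponding degree or excess. For large $p$ it is below $1/p$ exactly when $e>0$. So the selected unknowns and equations are those of the weights $(w,v)$.

Evaluate the quadratic forms $P(\varepsilon)$ and $P(\varepsilon)^{-1}$ on the $i$-th column of $\hat U$. By (13),

$$\varepsilon^{\pm2w_k}(U^{\mathrm T}\hat U)_{ki}^2\le C\varepsilon^{\pm2w_i}.$$

Hence $U^{\mathrm T}\hat U$ is within $O(\varepsilon^c)$, for some $0<c\le1$, of an orthogonal matrix that is block diagonal with respect to the weights. The same holds for $V^{\mathrm T}\hat V$.

Multiplying $U$ and $V$ by such block diagonal matrices preserves (S1)–(S3). Let $\Theta$ be the compact set of all triples $\theta_0=(U_0,V_0,\Lambda_0)$ obtained in this way, where $\Lambda_0$ is the transposed Jacobian at $(z_0,\omega_0)$ and $z_0=(0,0,\gamma_0)$. The computed triple $\theta=(\hat U,\hat V,\Lambda)$ satisfies

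$$\operatorname{dist}(\theta,\Theta)=O(2^{-cp}). \tag{18}$$

*Errors in the bases do not split the multiple zero.* Fix $\theta_0\in\Theta$, and write $G_\theta$ for the equations formed with the bases in $\theta$. For $(\omega,\theta)$ near $(\omega_0,\theta_0)$, the system $\Lambda G_\theta=0$ has a jointly analytic solution $z(\omega,\theta)$ near $z_0$. Let $h(\omega,\theta)$ be the residual $G_\theta(z(\omega,\theta),\omega)$. We claim that

$$\|h(\omega,\theta)\|\le C\|h(\omega,\theta_0)\|. \tag{19}$$

Write $z(\omega,\theta_0)=(N,M,\psi)$. Block triangular factorization near the identity gives

$$\hat U(I+\tilde N)=U_0(I+N)T,\qquad\hat V(I+\tilde M)=V_0(I+M)T'.$$

Here $\tilde N,\tilde M$ are small and satisfy (8). The matrices $T,T'$ are close to $I$ and vanish in the positions that (8) leaves free.

Changing bases by $T,T'$ never raises the excess. So the new coefficients of positive excess are bounded linear combinations of the old coefficients of positive excess. For $\tilde z=(\tilde N,\tilde M,\psi)$ this gives $\|G_\theta(\tilde z,\omega)\|\le C\|h(\omega,\theta_0)\|$. The map $\Lambda G_\theta(\cdot,\omega)$ has a uniformly Lipschitz local inverse, so

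$$\|z(\omega,\theta)-\tilde z\|\le C\|h(\omega,\theta_0)\|,$$

and (19) follows.

Choose the mode given by Theorem 2.4 for $\theta_0$. In cases 2 and 3 we have $z(\omega,\theta)=\tilde z$, whose $\gamma$-coordinate is $\varphi(\omega)$ for every $\theta$. In cases 1 and 2, let $\kappa\le\bar\kappa$ be the order of the zero for $\theta_0$. Using (19) in case 1, we obtain in both cases

$$f(z(\omega,\theta),\omega)=(\omega-\omega_0)^\kappa a(\omega,\theta), \tag{20}$$

with $a$ analytic and $a(\omega_0,\theta_0)\ne0$.

All estimates below are therefore uniform for $\theta$ near $\theta_0$. Finitely many such neighborhoods cover $\Theta$, and by (18) one of them contains the computed $\theta$ when $p$ is large.

*The step squares the radius.* Put $\omega^\circ=\omega_0$ in modes 1 and 2, and $\omega^\circ=\hat\omega$ in mode 3. Let $z^\circ=z(\omega^\circ,\theta)$. Since $h(\omega^\circ,\theta_0)=0$, we have $z^\circ=\tilde z$ there, so its $\gamma$-coordinate is $\varphi(\omega^\circ)=\gamma_0$. By (18), the initial state is within $O(2^{-cp})$ of $(z^\circ,\omega^\circ)$, and hence within $1/p$ for large $p$.

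Let a state be within $\rho\le1/p$ of this point. For $\omega'=\omega^\circ+O(\rho)$, quadratic convergence of Newton's method gives

$$\|\mathcal N_{\omega'}^{\,q}(z)-z(\omega',\theta)\|\le(C\rho)^{2^q}\le\rho^{2^{q-1}}\le\rho^{\bar\kappa+2}. \tag{21}$$

This settles mode 3.

In modes 1 and 2, let $u(\omega)$ be the function (20) divided by its derivative:

$$u(\omega)=\frac{(\omega-\omega_0)\,a}{\kappa a+(\omega-\omega_0)\,\partial_\omega a}.$$

It is analytic, with $u(\omega_0)=0$ and $u'(\omega_0)=1/\kappa$. So it has an analytic local inverse $\chi$, and $\chi(0)=\omega_0$.

We have $\rho\le\omega_t-\omega_0\le5\rho$. At these points the function (20) and its derivative have sizes $\asymp\rho^\kappa$ and $\asymp\rho^{\kappa-1}$. By (21), both are computed with error $O(\rho^{\kappa+2})$. Therefore

$$u_t=u(\omega_t)+O(\rho^3),\qquad\omega_t=\chi(u_t)+O(\rho^3).$$

The three nodes $u_t$ are $O(\rho)$, and their mutual distances are $\asymp\rho$. The Lagrange weights at zero are thus bounded. Taylor's formula gives

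$$\pi(0)=\chi(0)+O(\rho^3)=\omega_0+O(\rho^3).$$

By (21), the new $z$ is $z^\circ+O(\rho^3)$. For large $p$ both errors are at most $\rho^2$. □

**Proof of Theorem 1.1.** Suppose that every trial raises the alarm. Then the outer loop is executed for infinitely many $r$. By Theorem 4.1, along a subsequence $\hat\omega_r$ tends to a global maximizer $\omega_0$, and $\hat\gamma_r\to\gamma^*$.

Fix $p$ as in Theorem 5.1. For large $r$ in the subsequence, one of the trials with this $p$ is attracted to a point with $\gamma$-coordinate $\gamma^*$. Its steps are all defined, and $|\gamma_i-\gamma^*|\le\rho_i$. Since (17) holds for all sweeps from $r$ on, this trial always satisfies (16), a contradiction.

So some trial never raises the alarm, and only finitely many operations precede it. Theorem 4.2 gives the error bound, since $p\ge2$. Each pass costs a constant multiple of one step, which gives (5). □

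**Remark.** In the final trial the numbers $\ell_i=\gamma_i-5\rho_i$ satisfy $\rho_i\le\gamma^*-\ell_i\le9\rho_i$. They are therefore lower bounds with $\gamma^*-\ell_{i+1}\le9(\gamma^*-\ell_i)^2$.

The algorithm above does not know when its final trial has begun. A guaranteed stopping criterion can be obtained at the price of a finite symbolic computation.

**Corollary 5.2.** *Under the hypotheses of Theorem 1.1, there is an algorithm that, given $0<\varepsilon\le1/4$, stops with a value and a frequency guaranteed to be within $\varepsilon$ of $\gamma^*$ and of a global maximizer. It uses $O(\log\log(1/\varepsilon))$ steps of cost (5), plus a finite number of operations independent of $\varepsilon$.*

**Proof.** After each start, decide whether the trial is attracted to some $(z^\circ,\omega^\circ)$, with $|\omega^\circ|\le2$, whose $\gamma$-coordinate equals $\varphi(\omega^\circ)=\gamma^*$. A step is a semialgebraic map, so this is a first-order statement over the reals. It is decidable with finitely many arithmetic operations and comparisons [2].

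Skip the trial if the answer is negative. By Theorems 4.1 and 5.1, some answer is positive. Run that trial, without alarms, until $\rho\le\varepsilon/8$, and undo the cubic substitution of Section 3. The cubic has Lipschitz constant less than 8 on $[-5/2,5/2]$. □

## 6. Conclusion

The smoothness behind the quadratically convergent $\mathbf L_\infty$-norm algorithm fails for the structured singular value with three blocks. The staircase form provides a replacement for every problem (3) that satisfies (2) and has a finite peak. Its equations are nonsingular in the scalings and the level, and the remaining degeneracy lies in the frequency alone. A zero of exponential order in that one variable needs only polynomially many Newton steps per iteration.

The theorem concerns arithmetic operations, and we make no claim about the practical speed of this implementation. The sweep is crude, and the length of the initial phase is not estimated. A zero of order $\kappa$ also makes the step work with about $\kappa$ times as many digits as it delivers. We do not know whether a comparable result holds for bit operations, or for peaks over two or more parameters.
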